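# A PENALTY APPROACH TO THE DUALITY GAP OF CONSTRAINED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Cervino, Hassani and Ribeiro handle class imbalance in Federated Learning (FL) by constraining each client's loss to stay near or below the average. Their main theorem bounds the duality gap of this non-convex problem. Known proofs of such bounds combine a Lyapunov-type convexity theorem for vector measures with a separating hyperplane. In this paper we give a short proof that uses neither. We nearly minimize a quadratic penalty, modify the predictor on one small cell at a time, and add the resulting inequalities. The statement needs one correction. As printed it is false, as we show by a two-client example with the cross-entropy loss, because it omits the decomposability hypothesis behind the convexity result that its proof quotes. With that hypothesis restored, we obtain the full bound with the original constant, without assuming convexity or strict feasibility.

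## 1 INTRODUCTION

A model trained on the average loss of many clients may serve poorly the few clients who hold a rare class. Shen et al. (2022) therefore require that no client's loss exceed the average by more than a tolerance $\epsilon$. Their algorithm, `CLIMB`, works on the Lagrangian dual of this problem. Its justification is their Theorem 3.1, which compares the primal value $P^*_\epsilon$ with the dual value $D^*_\epsilon$:

$$P^*_\epsilon-D^*_\epsilon\le\big(2|\boldsymbol\lambda^*_{\epsilon-2L\xi}|_1+1\big)L\xi. \tag{1}$$

Here $L$ is the Lipschitz constant of the loss, and $\xi$ is the accuracy with which the model class $\mathcal H$ approximates a larger class $\hat{\mathcal H}$. The vector $\boldsymbol\lambda^*_{\epsilon-2L\xi}$ is an optimal dual variable over $\hat{\mathcal H}$ at the tightened tolerance $\epsilon-2L\xi$.

The difficult step in the published proof is exact strong duality over $\hat{\mathcal H}$. We observe that (1) needs less. Passing from $\hat{\mathcal H}$ to $\mathcal H$ moves each constraint by at most $2(1-1/N)L\xi$, where $N$ is the number of clients, while the tolerance has been tightened by $2L\xi$. An *almost* feasible predictor is therefore enough, and a quadratic penalty supplies one directly.

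**Contribution.** This paper contains two results.

1. **An Elementary Proof:** We prove (1) for every decomposable class $\hat{\mathcal H}$, that is, every class closed under splicing two predictors along a measurable set. The ingredients are a finite partition into cells of small mass and the expansion of a square. No external duality or convexity theorem is invoked.

2. **A Necessary Correction:** Shen et al. assume that $\hat{\mathcal H}$ is convex, and do not assume that it is decomposable. We show that (1) can then fail, so the literal statement has no proof. Our argument also covers every instance in which the convexity claim underlying their proof is true (Remark 3.1).

## 2 RELATED WORKS

**Duality through Vector Measures.** Shen et al. (2022) follow Ribeiro (2012) and Chamon et al. (2021). This route has three steps. Lyapunov's theorem makes the set of achievable objective and constraint values convex. A supporting hyperplane is placed at the optimum. The hyperplane is then shown to be non-vertical, usually by strict feasibility. The first step is substantial: the short proof of Lyapunov's theorem by Lindenstrauss (1966) uses the Banach–Alaoglu and Krein–Milman theorems.

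Kalogerias & Pougkakiotis (2023) point out that this route requires decomposability of the class and not convexity. Kalogerias & Pougkakiotis (2022) treat risk constraints and densely decomposable classes by an infinite-dimensional extension of Lyapunov's theorem. The recent work of Rahimi et al. (2026) also rests on Lyapunov convexity and separation.

**Penalties and Local Variations.** The devices we use are classical.

*Quadratic penalties.* Reading a multiplier off a quadratic penalty is the idea of McShane's (1973) proof of the multiplier rule.

*Needle variations.* Replacing a function by a competitor on a small set comes from optimal control (Pontryagin et al., 1962). Ekeland (1974) applies such variations to approximate minimizers.

*Sums of small terms.* Problems built from many small non-convex terms are known to be nearly convex. Aubin & Ekeland (1976) quantify this by the Shapley–Folkman lemma. Bonnans et al. (2022) do so by randomization for smooth functions of an aggregate, and their second-order estimate is the closest in spirit to ours.

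**Comparison with Previous Works.** (1) We never prove that a set is convex, exactly or approximately. (2) Our multiplier is given by a formula, so the separation and non-verticality steps disappear. (3) We need no primal minimizer. We keep from Chamon et al. and Shen et al. the device of tightening the tolerance before passing to $\mathcal H$, and we prove that step in full. We are not aware of an earlier proof of (1) along the present lines.

## 3 DUALITY IN FEDERATED LEARNING WITH LOSS CONSTRAINTS

Inputs lie in a Borel set $\mathcal X\subseteq\mathbb R^d$ and labels lie in $\mathcal Y=\{1,\dots,C\}$. Client $i\in\{1,\dots,N\}$ has distribution $p_i(x,y)=p(x|y)p_i(y)$. A predictor is a measurable map $\phi:\mathcal X\to\mathbb R^C$, and $\mathcal H=\{\phi_\theta:\theta\in\Theta\}$ is a nonempty class of predictors. For a loss $\ell:\mathbb R^C\times\mathcal Y\to\mathbb R_+$, put

$$f_i(\phi)=\mathbb E_{p_i}[\ell(\phi(x),y)],\qquad \bar f=\frac1N\sum_{i=1}^N f_i,\qquad g_i=f_i-\bar f.$$

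### 3.1 CONSTRAINED FORMULATION

The Lagrangian at tolerance $t$ is

$$\mathcal L_t(\phi,\boldsymbol\lambda)=\bar f(\phi)+\sum_{i=1}^N\lambda_i\big(g_i(\phi)-t\big),\qquad \boldsymbol\lambda\in\mathbb R^N_+.$$

The primal and dual values are

$$P^*_\epsilon=\inf\{\bar f(\phi):\phi\in\mathcal H,\ g_i(\phi)\le\epsilon\ \text{for all } i\},\qquad D^*_\epsilon=\sup_{\boldsymbol\lambda\ge0}\ \inf_{\phi\in\mathcal H}\mathcal L_\epsilon(\phi,\boldsymbol\lambda).$$

For a class $\hat{\mathcal H}\supseteq\mathcal H$, define

$$\hat d_t(\boldsymbol\lambda)=\inf_{\phi\in\hat{\mathcal H}}\mathcal L_t(\phi,\boldsymbol\lambda),\qquad \hat D^*_t=\sup_{\boldsymbol\lambda\ge0}\hat d_t(\boldsymbol\lambda).$$

An *optimal dual variable* $\boldsymbol\lambda^*_t$ is a maximizer of $\hat d_t$ on $\mathbb R^N_+$.

This scaling of $\boldsymbol\lambda$ is the one in Shen et al.'s proof of (1). Their main text puts a factor $1/N$ before the sum. That choice multiplies $\boldsymbol\lambda^*_t$ by $N$ and only weakens (1), so our theorem covers both conventions.

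### 3.2 MULTIPLIER CONSTRUCTION

Fix $t$ and $K>0$. Write $s(\phi)=(g_i(\phi)-t)_{i=1}^N$, and let $(\cdot)_+$ denote the coordinatewise positive part. With the Euclidean norm, define

$$J_K(\phi)=\bar f(\phi)+K\|s(\phi)_+\|^2,\qquad \boldsymbol\lambda(\phi)=2K\,s(\phi)_+. \tag{2}$$

The idea is that a near-minimizer $\phi$ of $J_K$ also nearly minimizes $\mathcal L_t(\cdot,\boldsymbol\lambda(\phi))$. Changing $\phi$ on one small cell has the same effect on these two functions, up to a second-order error. Hence no such change lowers the Lagrangian appreciably. Since the Lagrangian is additive over cells, no global change does either.

### 3.3 THEORETICAL GUARANTEES

**Assumption 3.1** *The loss takes values in $[0,B]$, and $\ell(\cdot,y)$ is $L$-Lipschitz for each $y$.*

**Assumption 3.2** *Each distribution $p(\cdot|y)$ is non-atomic.*

**Assumption 3.3** *There are a class $\hat{\mathcal H}\supseteq\mathcal H$ and a constant $\xi>0$ such that each $\phi\in\hat{\mathcal H}$ admits an $h\in\mathcal H$ with $\mathbb E_{p_i}\|\phi(x)-h(x)\|\le\xi$ for all $i$.*

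The first two assumptions are those of Shen et al. The third is weaker than theirs, which asks for a convex $\hat{\mathcal H}$ and for approximation uniformly in $x$. The next one is missing from their statement.

**Assumption 3.4 (Decomposability)** *For all $\phi,\psi\in\hat{\mathcal H}$ and every Borel set $A\subseteq\mathcal X$, the predictor equal to $\psi$ on $A$ and to $\phi$ elsewhere belongs to $\hat{\mathcal H}$.*

Examples are the class of all measurable maps into a fixed subset of $\mathbb R^C$, and the class of all finite splices of members of $\mathcal H$.

**Theorem 3.1 (Near Zero Duality Gap)** *Let Assumptions 3.1–3.4 hold, and let some predictor in $\hat{\mathcal H}$ be feasible at tolerance $\epsilon-2L\xi$. Then, for every optimal dual variable $\boldsymbol\lambda^*_{\epsilon-2L\xi}$,*

$$P^*_\epsilon-D^*_\epsilon\le\big(2|\boldsymbol\lambda^*_{\epsilon-2L\xi}|_1+1\big)L\xi.$$

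Convexity cannot take the place of Assumption 3.4, even when the problem is strictly feasible.

**Proposition 3.1 (Convexity Does Not Suffice)** *There is an instance with $N=C=2$ and a convex class $\hat{\mathcal H}=\mathcal H$ that satisfies all the printed hypotheses of Theorem 3.1 of Shen et al. (2022), and in which $P^*_\epsilon-D^*_\epsilon>0.06$. Optimal dual variables exist, and for each of them the right side of (1) is below $0.006$ under either scaling.*

**Remark 3.1** *The proof of Shen et al. rests on the claim that the perturbation set*

$$\mathcal P=\{(p,\mathbf c):\ \bar f(\phi)\le p\ \text{and}\ g_i(\phi)\le c_i\ \text{for all } i,\ \text{for some }\phi\in\hat{\mathcal H}\}$$

*is convex. Theorem 3.1 remains true if Assumption 3.4 is replaced by convexity of $\mathcal P$, or just of its closure. It also remains true if splices are only limits in mean of members of $\hat{\mathcal H}$.*

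The Appendix contains all proofs. The proof of Theorem 3.1 is Section A.1 alone.

## CONCLUSION

We proved the duality gap bound for constrained FL by summing one quadratic inequality over the cells of a fine partition. This replaces both Lyapunov's theorem and the hyperplane argument, and it preserves the constant. We also showed that the bound fails under its printed hypotheses, so a condition such as decomposability has to be part of the statement.

## A PROOFS

### A.1 PROOF OF THEOREM 3.1

**Lemma A.1** *Under Assumptions 3.1, 3.2 and 3.4, we have $\inf_{\hat{\mathcal H}}J_K\le\hat D^*_t$ for every $t$ and every $K>0$.*

**Proof A.1** Let $\mu$ be the sum of the clients' input distributions. It has total mass $N$ and gives each point mass zero. Fix $\eta>0$, and partition $\mathcal X$ into Borel cells $A_1,\dots,A_m$ with $\mu(A_j)\le\eta$. (Take a closed ball whose complement has mass at most $\eta$, cover it by finitely many open balls of mass at most $\eta$, and remove overlaps.)

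Choose $\phi\in\hat{\mathcal H}$ with $J_K(\phi)\le\inf_{\hat{\mathcal H}}J_K+\eta/m$, and set $\boldsymbol\lambda=2Ks(\phi)_+$. For real $a,b$ we have $b\le a_++(b-a)$, and hence

$$b_+^2\le a_+^2+2a_+(b-a)+(b-a)^2.$$

Applying this in each coordinate gives, for every predictor $\chi$,

$$J_K(\chi)-J_K(\phi)\le\mathcal L_t(\chi,\boldsymbol\lambda)-\mathcal L_t(\phi,\boldsymbol\lambda)+K\|s(\chi)-s(\phi)\|^2. \tag{3}$$

Take any $\psi\in\hat{\mathcal H}$, and let $\phi_j$ equal $\psi$ on $A_j$ and $\phi$ elsewhere. By Assumption 3.4, $\phi_j\in\hat{\mathcal H}$, so $J_K(\phi_j)-J_K(\phi)\ge-\eta/m$. Moreover,

$$f_i(\phi_j)-f_i(\phi)=\mathbb E_{p_i}\Big[\mathbf 1_{A_j}(x)\big(\ell(\psi(x),y)-\ell(\phi(x),y)\big)\Big].$$

These increments sum over $j$ to $f_i(\psi)-f_i(\phi)$. Each is at most $B\mu(A_j)$ in absolute value, so

$$\sum_{j=1}^m\|s(\phi_j)-s(\phi)\|^2\le4NB^2\sum_{j=1}^m\mu(A_j)^2\le4N^2B^2\eta.$$

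Now sum (3) over $\chi=\phi_1,\dots,\phi_m$. Since $\mathcal L_t(\cdot,\boldsymbol\lambda)$ is affine in $(f_1,\dots,f_N)$, we obtain

$$-\eta\le\mathcal L_t(\psi,\boldsymbol\lambda)-\mathcal L_t(\phi,\boldsymbol\lambda)+4KN^2B^2\eta.$$

Here $\mathcal L_t(\phi,\boldsymbol\lambda)=\bar f(\phi)+2K\|s(\phi)_+\|^2\ge J_K(\phi)$, and $\boldsymbol\lambda\ge0$ does not depend on $\psi$. Taking the infimum over $\psi$ and using $\hat d_t(\boldsymbol\lambda)\le\hat D^*_t$ yields

$$\inf_{\hat{\mathcal H}}J_K\le\hat D^*_t+(1+4KN^2B^2)\eta.$$

Let $\eta\to0$. ∎

**Proof A.2 (Theorem 3.1)** If $L=0$, all predictors have the same losses and are feasible, so the gap is zero. Assume $L>0$ and set $t=\epsilon-2L\xi$. Evaluating the Lagrangian at a feasible predictor shows that $\hat D^*_t\le B$.

For $K\ge1$, Lemma A.1 gives $\phi\in\hat{\mathcal H}$ with $J_K(\phi)\le\hat D^*_t+1/K$. Both terms of $J_K$ are nonnegative, so

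$$\bar f(\phi)\le\hat D^*_t+1/K,\qquad g_i(\phi)\le t+\sqrt{(B+1)/K}\quad\text{for all } i.$$

By Assumptions 3.1 and 3.3, some $h\in\mathcal H$ has $|f_i(h)-f_i(\phi)|\le L\xi$ for all $i$. Since $g_i=(1-\frac1N)f_i-\frac1N\sum_{k\ne i}f_k$,

$$g_i(h)\le g_i(\phi)+2\Big(1-\frac1N\Big)L\xi\le\epsilon-\frac{2L\xi}{N}+\sqrt{\frac{B+1}{K}}.$$

For large $K$ the predictor $h$ is therefore feasible, and $\bar f(h)\le\hat D^*_t+1/K+L\xi$. Letting $K\to\infty$ gives

$$P^*_\epsilon\le\hat D^*_t+L\xi. \tag{4}$$

On the other hand, $\mathcal H\subseteq\hat{\mathcal H}$ and $\mathcal L_\epsilon(\cdot,\boldsymbol\lambda)=\mathcal L_t(\cdot,\boldsymbol\lambda)-2L\xi|\boldsymbol\lambda|_1$. Hence

$$D^*_\epsilon\ge\hat d_\epsilon(\boldsymbol\lambda^*_t)=\hat D^*_t-2L\xi|\boldsymbol\lambda^*_t|_1. \tag{5}$$

Subtracting (5) from (4) proves the theorem. ∎

### A.2 COMMENTS ON THEOREM 3.1

We verify the two claims of Remark 3.1. In each case only Lemma A.1 needs checking.

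*Convex perturbation set.* Suppose that the closure $\overline{\mathcal P}$ is convex. Put $F=(\bar f,g_1,\dots,g_N)$ and $\Psi(p,\mathbf c)=p+K\sum_i(c_i-t)_+^2$, so that $J_K=\Psi\circ F$. The function $\Psi$ is continuous and nondecreasing in each coordinate, so $\Psi\ge\inf_{\hat{\mathcal H}}J_K$ on $\overline{\mathcal P}$.

For an integer $m\ge1$, choose $\phi\in\hat{\mathcal H}$ with $J_K(\phi)$ within $1/m^2$ of this infimum, and set $\boldsymbol\lambda=2Ks(\phi)_+$. For any $\psi\in\hat{\mathcal H}$, the point $v=F(\phi)+(F(\psi)-F(\phi))/m$ lies in $\overline{\mathcal P}$. The scalar inequality behind (3) gives

$$-\frac1{m^2}\le\Psi(v)-J_K(\phi)\le\frac{\mathcal L_t(\psi,\boldsymbol\lambda)-\mathcal L_t(\phi,\boldsymbol\lambda)}{m}+\frac{4KNB^2}{m^2}.$$

As before, $\inf_{\hat{\mathcal H}}J_K\le\hat D^*_t+(1+4KNB^2)/m$. Let $m\to\infty$.

*Approximate splices.* Assumption 3.4 was used only to obtain $J_K(\phi_j)\ge\inf_{\hat{\mathcal H}}J_K$. Since the loss is Lipschitz, this inequality still holds when there are $\chi_n\in\hat{\mathcal H}$ with $\int\|\chi_n-\phi_j\|\,d\mu\to0$.

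### A.3 PROOF OF PROPOSITION 3.1

**Proof A.3** Let $\mathcal X=[0,1]\cup[2,3]$. Let $p(\cdot|1)$ and $p(\cdot|2)$ be uniform on the first and second interval, and let client $i$ hold only class $i$. Use the cross-entropy loss capped at $1$,

$$\ell(u,y)=\min\{1,\ \log(e^{u_1}+e^{u_2})-u_y\},$$

for which $B=1$ and $L=\sqrt2$. The cap is never active below. For $\theta\in[0,\log3]$, define

$$\phi_\theta=(2\theta,0)\ \text{ on }[0,1],\qquad \phi_\theta=(0,\theta)\ \text{ on }[2,3].$$

The class $\mathcal H$ is a line segment and hence convex. With $\hat{\mathcal H}=\mathcal H$, uniform approximation holds for every $\xi>0$. Take

$$\xi=10^{-4},\qquad\epsilon=\tfrac9{20}\log\tfrac65,\qquad t=\epsilon-2L\xi>0.08.$$

In terms of $z=e^{-\theta}\in[\frac13,1]$, we have $f_1=\log(1+z^2)$ and $f_2=\log(1+z)$. Thus

$$\bar f=\tfrac12\log\big((1+z)(1+z^2)\big),\qquad g_2=-g_1=\tfrac12\log\frac{1+z}{1+z^2}.$$

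At $z=1$ both $g_i$ vanish, so the problem is strictly feasible at tolerance $t$. All the printed hypotheses therefore hold.

*The primal value.* Feasibility at tolerance $\epsilon$ forces $(1+z)/(1+z^2)<6/5$, that is, $(2z-1)(3z-1)>0$. Since $z\ge\frac13$, this means $z>\frac12$. As $\bar f$ increases with $z$,

$$P^*_\epsilon\ge\tfrac12\log\tfrac{15}8>0.31.$$

*The dual value.* Average the Lagrangian over $z=1$ and $z=\frac13$ with weights $\frac1{10}$ and $\frac9{10}$. The averages of $g_2$ and $g_1$ are $\epsilon$ and $-\epsilon$, so the multiplier terms have nonpositive average for every $\boldsymbol\lambda\ge0$. An infimum is at most an average, and so

$$D^*_\epsilon\le\tfrac1{10}\log2+\tfrac9{20}\log\tfrac{40}{27}<0.25.$$

*The claimed bound.* Evaluating at $z=1$ gives $\hat d_t(\boldsymbol\lambda)\le\log2-t|\boldsymbol\lambda|_1$, while $\hat d_t(0)\ge0$. The function $\hat d_t$ is upper semicontinuous, being an infimum of affine functions. It therefore attains its maximum on $\mathbb R^2_+$, and every maximizer satisfies $|\boldsymbol\lambda^*_t|_1\le(\log2)/t<9$. Under the other scaling this norm is below $18$. In both cases the right side of (1) is less than $37\sqrt2\cdot10^{-4}<0.006$, whereas $P^*_\epsilon-D^*_\epsilon>0.06$. ∎
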